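# Distribution-Free Learning with Classification Noise at Nearly the Sample Cost of One Statistical Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm that uses statistical queries can be made to tolerate random classification noise. Known polynomial-time simulations pay for the adaptivity of the queries: their sample size grows with a power of the number of queries, or with the complexity of the query class. It is shown that distribution-free learning need pay only a polylogarithmic factor. Suppose a class of two-valued concepts can be learned under every distribution to error $\epsilon$ with $q$ queries of tolerance $\tau\le\sqrt\epsilon$. Then, with labels flipped at a uniform rate of at most $\eta_0<1/2$, it can be learned to error $2\epsilon$ from $\tilde O(\tau^{-2}(1-2\eta_0)^{-2})$ examples, with polynomial overhead in time. The bound is polylogarithmic in $q$, and is optimal in the worst case up to logarithmic factors. The main tool is a procedure that uses one observation of a Gaussian vector with identity covariance to answer adaptive linear queries about its mean with polylogarithmic error. As an application, half-spaces are learned, by hypotheses that are not half-spaces, in the uniform cost model with square roots from a sample nearly linear in the dimension.

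Categories and Subject Descriptors: F.2.2 **[Analysis of Algorithms and Problem Complexity]**; G.3 **[Probability and Statistics]**; I.2.6 **[Artificial Intelligence]**: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Adaptive data analysis, classification noise, half-spaces, sample complexity, statistical queries

## 1. *Introduction*

Blumer, Ehrenfeucht, Haussler, and Warmuth [6] proved that the Vapnik–Chervonenkis (VC) dimension governs the number of examples needed to learn a class of concepts. A polynomial-time learner needs about the same number whenever consistent hypotheses can be found quickly. They asked what general trade-offs hold between sample size and computation.

Their paper discusses two settings in which consistent hypotheses are out of reach. One is the noise model of Angluin and Laird [2]. The other is the class of half-spaces in the uniform cost model, where no polynomial algorithm for linear programming is known. In the first setting most efficient learners work by measuring a long sequence of averages, which Kearns [19] called *statistical queries*, and we shall see that the second can be treated in the same way. We determine, up to logarithmic factors, the worst-case number of examples needed to run such an algorithm. The problem has three parts.

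(1) An algorithm asks for $q$ averages over correctly labeled examples, each to within a *tolerance* $\tau$. Each query may depend on the earlier answers. The algorithm reaches error $\epsilon$ under every distribution.

(2) The learner receives random examples whose labels are flipped independently at one unknown rate $\eta\le\eta_0<1/2$. We write $\theta=1-2\eta_0$.

(3) The learner must approximate the underlying target concept, in time polynomial in that of the algorithm in (1).

Estimating a single average takes on the order of $1/(\tau\theta)^2$ noisy examples. The classical simulations multiply this either by $q$ or by the VC dimension of the class of possible queries [3, 19]. Methods of adaptive data analysis reduce the factor $q$ to about $\sqrt q$ [4, 12]. Under cryptographic assumptions, no efficient method that answers arbitrary queries accurately for the underlying distribution can avoid a sample of size about $\sqrt q$ [16, 26].

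In Section 2 (Theorem 2.1) we show that a polylogarithmic factor is enough for learning. If $\tau^2\le\epsilon$, then
$$O\left(\frac1{\tau^2\theta^2}\log^6\frac{2q}{\tau\theta}\,\log\frac2\delta\right)$$
noisy examples suffice for error $2\epsilon$ with probability $1-\delta$. In general the hypothesis stores the sample and can be evaluated in polynomial time. If the original algorithm is proper, that is, its hypotheses lie in the target class, then under mild further conditions the new one can be proper too.

The proof uses the freedom to choose the distribution. We run the algorithm on the uniform distribution over the sample points. Each query then becomes a linear function of the vector of true labels, and the difficulty is that this vector has been seen only once, through noise. We convert the noise to Gaussian noise and prove a result of independent interest (Theorem 2.3): one observation of $N(u,I)$ in dimension $m$ suffices to answer $q$ adaptive linear queries of unit length about $u$, each with error polylogarithmic in $m$ and $q$.

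In Section 3 we apply this to two families studied in [6]. Half-spaces of $E^n$ are learned improperly, in the uniform cost model with square roots, from $\tilde O(n/\epsilon)$ noise-free or $\tilde O(n/(\epsilon\theta)^2)$ noisy examples (Theorem 3.1.1). Unions of $k$ concepts from a fixed class of finite VC dimension with a polynomial hypothesis finder are learned from $\tilde O(k/(\epsilon\theta)^2)$ noisy examples (Theorem 3.2.1).

The Appendix proves the Gaussian theorem. Section A1 shows how to draw independent scalar readings from a Gaussian vector, Section A2 constructs the procedure, and Section A3 treats finite precision.

*Notation.* The Euclidean norm is $\|a\|$, and $A\preceq B$ means that $B-A$ is positive semidefinite. $N(u,\Sigma)$ is the normal law with mean $u$ and covariance $\Sigma$. We use $\Pr[|\nu|>t]\le e^{-t^2/2}$ for a standard normal $\nu$. The symbol $\tilde O$ hides a polynomial in the logarithms of the parameters, including $1/\delta$. In the *uniform cost model*, arithmetic operations, square roots and comparisons of real numbers take unit time. Learners are randomized and use fair coins. The time bounds of Section 2 hold in this model and in the logarithmic cost model.

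## 2. *Learning from Adaptive Queries*

*Definitions.* A *concept* is a function $c:X\to\{-1,1\}$. Concepts, and the functions computed by algorithms, are assumed measurable. The *error* of a hypothesis $h$ for a target $c$ and a distribution $P$ is $P\{x:h(x)\ne c(x)\}$. A *noisy example* is a point $x$ drawn from $P$, labeled $-c(x)$ with probability $\eta$ and $c(x)$ otherwise. The learner knows a bound $\eta_0<1/2$ on $\eta$, and $\theta=1-2\eta_0$.

A *statistical query* is a function $\phi:X\times\{-1,1\}\to[-1,1]$. An answer is *valid* if it is within $\tau$ of $\mathbf E_{x\sim P}\,\phi(x,c(x))$. A *$(q,\tau,\epsilon)$ query algorithm* for a class $C$ makes at most $q$ queries. For every $P$, every $c\in C$, and every rule for giving valid answers, it outputs a hypothesis of expected error at most $\epsilon$. The rule may be randomized and may depend on the queries asked so far.

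The time bound of a query algorithm is understood also to bound the time needed to evaluate its queries and its hypothesis at a point. An algorithm that exceeds its time or query bound, after receiving invalid answers, is stopped and given a default output.

Our main result is the following.

**THEOREM 2.1.** *Let $C$ have a $(q,\tau,\epsilon)$ query algorithm with time bound $T$, where $0<\tau^2\le\epsilon<1/2$, and let $0<\delta<1$.*

(i) *There is a learner that, for every $P$, $c\in C$ and $\eta\le\eta_0$, draws*
$$O\left(\frac1{\tau^2\theta^2}\log^6\frac{2q}{\tau\theta}\,\log\frac2\delta\right)$$
*noisy examples and, with probability at least $1-\delta$, outputs a hypothesis of error at most $2\epsilon$. Its running time, and the time to evaluate its hypothesis, are polynomial in $T$, $q$, $1/\tau$, $1/\theta$ and $\log(2/\delta)$.*

(ii) *Suppose also that the query algorithm always outputs a member of $C$, that $C$ satisfies the measurability conditions of* [6, Theorem A3.1], *and that $\epsilon\le1/16$. Then the learner can be made to output a member of $C$, with the exponent $6$ replaced by $7$.*

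We derive this from a statement about algorithms that work on a given list of points. It is this form that we use in Section 3.

*Definition.* Let $x_1,\dots,x_m\in X$ and $y=(c(x_1),\dots,c(x_m))$. A *linear query* is a vector $a\in\mathbf R^m$. An answer is *$\alpha$-accurate* if it is within $\alpha\|a\|$ of $\langle a,y\rangle$. An *$(m,q,\alpha,\epsilon)$ labeler* for $C$ is an algorithm that receives the points, makes at most $q$ linear queries, and outputs $\hat y\in\{-1,1\}^m$. For all points, all $c\in C$, and every rule for giving $\alpha$-accurate answers, the expected number of $i$ with $\hat y_i\ne y_i$ must be at most $\epsilon m$.

*Example 2.1.* Let $\tilde y$ be the vector of noisy labels, with $\eta=1/4$. For a query fixed in advance, $2\langle a,\tilde y\rangle$ estimates $\langle a,y\rangle$ with typical error $O(\|a\|)$. A questioner who knows $y$ can, however, read off $\tilde y$ with $m$ queries and then ask $a=2\tilde y-y$. The error is now $\|a\|^2\ge\sqrt m\,\|a\|$. Thus reusing the labels directly guarantees nothing better than $\alpha=\sqrt m$, which the answer $0$ also achieves.

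**THEOREM 2.2.** *Let $B$ be an $(m,q,\alpha,\epsilon)$ labeler for $C$, where $0<\epsilon<1/2$. Put $\ell=\ln(800mq/\epsilon)$ and suppose $\alpha\ge2000\,\ell^3/\theta$.*

(i) *$C$ can be learned to error $2\epsilon$, with probability at least $1-\delta$, from*
$$O\left(\Big(m+\frac{\ell}{\epsilon\theta^2}\Big)\log\frac2\delta\right)$$
*noisy examples. Learning and evaluation take time polynomial in the time bound of $B$ and in $m$, $q$, $1/\epsilon$, $1/\theta$ and $\log(2/\delta)$.*

(ii) *Suppose $B$ always outputs a hypothesis in a class $H$, and $\hat y$ consists of its values. Let $H$ have VC dimension at most $d\ge1$ and satisfy the measurability conditions above. If $m\ge c_0(d/\epsilon)\ln(1/\epsilon)$, where $c_0$ is an absolute constant, then the learner in* (i) *can be made to output a member of $H$.*

The central step concerns a *mechanism* that holds a random vector $z$ and answers the queries of an *analyst*. The analyst may know the distribution of $z$ and may use unlimited computation, but sees $z$ only through the answers.

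**THEOREM 2.3.** *Let $m,q\ge1$, $0<\delta<1/2$ and $\ell=\ln(8mq/\delta)$.*

(i) *There is a randomized mechanism that receives one observation $z\sim N(u,I)$ in $\mathbf R^m$ and answers $q$ adaptively chosen queries $a\in\mathbf R^m$. For every $u$ and every analyst, with probability at least $1-\delta$, every answer is within $66\,\ell^{5/2}\|a\|$ of $\langle a,u\rangle$.*

(ii) *If $\|u\|_\infty\le1$, the same holds, with $70$ in place of $66$ and $2\delta$ in place of $\delta$, for a mechanism that uses fair coins, reads polynomially many bits of $z$, and makes a number of steps polynomial in $m$, $q$ and $\log(1/\delta)$, apart from rescaling queries and answers.*

The proof is in the Appendix. It combines three ideas.

First, the mechanism answers from a running estimate of $u$, and corrects the estimate when a fresh reading shows that it is wrong in a queried direction. The corrected directions are arranged to form $O(\log m)$ orthonormal systems.

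Second, independent readings can be extracted from $z$ exactly, provided that no direction is read too often.

Third, a separate part of $z$, the *guide*, predicts which readings could not cause a correction, and these are never taken. Omitting them changes no answer. The analyst therefore learns essentially nothing about the guide, which can be used for the whole run.

To apply the theorem we make the noise Gaussian.

**LEMMA 2.1.** *Let $y\in\{-1,1\}$, and let $\tilde y\in\{-1,1\}$ have mean $\theta'y$, where $\theta'>0$. Let $\mu>0$. Draw $t=|\mu+\nu|$ with $\nu$ standard normal, and then a sign $\sigma$ with mean $\min(1,\tanh(\mu t)/\theta')$, both independently of $\tilde y$. Then the law of $\sigma\tilde yt$ is within total variation distance $\Pr[t>\theta'/\mu]$ of $N(\mu y,1)$.*

PROOF. Under $N(\mu y,1)$ the absolute value has the law of $t$. Given the absolute value $t$, the sign has mean $y\tanh(\mu t)$. The sign $\sigma\tilde y$ has this same mean whenever $\mu t\le\theta'$. □

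PROOF OF THEOREM 2.2. Put $\delta_1=\epsilon/100$, $L=\sqrt{2\ell}$ and $\mu=\theta/(20L)$. Note that $\ell=\ln(8mq/\delta_1)$.

*Converting the labels.* We try as a guess $\eta'$ for $\eta$ every multiple of $\delta_1/m$ in $[0,\eta_0]$. There are at most $50m/\epsilon+1$ guesses. Consider one within $\delta_1/m$ of $\eta$, and apply Lemma 2.1 with $\theta'=1-2\eta'$ to each of at most $m$ noisy labels.

Given the points, the resulting vector is within total variation distance $3\delta_1$ of a vector of independent $N(\mu y_i,1)$ variables, as far as the bits read by the mechanism are concerned. The error in the guess contributes at most $\delta_1$. The lemma contributes at most $me^{-\ell}\le\delta_1$, since $\theta'/\mu\ge20L$. The third $\delta_1$ allows for sampling these bits with fair coins.

*Running the labeler.* Let $x_1,\dots,x_m$ be drawn from $P$, and suppose for now that $z\sim N(\mu y,I)$ exactly. Run $B$, answering its queries by the mechanism of Theorem 2.3(ii), with parameter $\delta_1$, and dividing the answers by $\mu$. Except with probability $2\delta_1$, all answers are $\alpha$-accurate, because
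$$70\,\ell^{5/2}/\mu\le2000\,\ell^3/\theta .$$
Replacing each inaccurate answer by the exact value gives a rule to which the guarantee of $B$ applies. Hence, for an independent uniform position $j$,
$$\Pr[\hat y_j\ne y_j]\le\epsilon+2\delta_1. \tag{1}$$

*Predicting a new point.* Change this experiment by drawing $z_j$ from $N(0,1)$. The density of the new experiment relative to the old is $\exp(-\mu y_jz_j+\mu^2/2)$. This is less than $1.06$ when $|z_j|\le L$, and in the new experiment $|z_j|>L$ has probability at most $\delta_1$. So the probability in (1) becomes at most $1.06(\epsilon+2\delta_1)+\delta_1$.

The new experiment does not use the label of $x_j$. The learner draws $j$, draws $m-1$ noisy examples for the other positions, and converts their labels. It also draws $z_j$ and all coins for $B$ and the mechanism. These data define a deterministic hypothesis $h$. To compute $h(x)$, put $x$ in position $j$, run $B$, and return $\hat y_j$. The expected error of $h$ is at most
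$$1.06(\epsilon+2\delta_1)+4\delta_1<1.2\,\epsilon .$$
By Markov's inequality, $h$ has error at most $1.5\epsilon$ with probability at least $1/5$.

For part (ii) we instead draw $m$ noisy examples, convert all their labels, and take the hypothesis that $B$ outputs. Let $\hat e$ be the fraction of sample points on which it differs from $c$. By (1), $\mathbf E\hat e\le\epsilon+5\delta_1$, so $\hat e\le1.3\epsilon$ with probability at least $0.19$.

By [6, Theorem A3.1], if $m$ exceeds
$$\max\left(\frac8{\gamma^2\epsilon'}\ln\frac8{\delta'},\ \frac{16d}{\gamma^2\epsilon'}\ln\frac{16}{\gamma^2\epsilon'}\right),$$
then with probability at least $1-\delta'$ every member of $H$ of error $e>\epsilon'$ has sample error greater than $(1-\gamma)e$. Take $\gamma=1/8$, $\epsilon'=1.5\epsilon$ and $\delta'=1/100$. It follows that our hypothesis has error at most $1.5\epsilon$ with probability at least $1/6$.

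*Selecting a hypothesis.* In either case, repeat the construction on $\lceil6\ln(2/\delta)\rceil$ independent samples, with all guesses on each. Let $G$ be the number of candidates produced. With probability at least $1-\delta/2$, some candidate $h^*$ has error $e^*\le1.5\epsilon$. Draw $M$ further noisy examples and output the candidate that disagrees with the fewest.

Let $h$ be a candidate of error $e>2\epsilon$. For a noisy example $(x,\tilde y)$, put
$$D=\mathbf 1[h(x)\ne\tilde y]-\mathbf 1[h^*(x)\ne\tilde y].$$
Then $\mathbf ED=(1-2\eta)(e-e^*)\ge\theta e/4$ and $\mathbf ED^2\le2e$. By Bernstein's inequality, $h$ does at least as well as $h^*$ with probability at most $\exp(-M\theta^2\epsilon/35)$. Thus $M=\lceil35\ln(2G/\delta)/(\epsilon\theta^2)\rceil$ suffices, and the stated bounds follow. □

PROOF OF THEOREM 2.1. Run the query algorithm on the uniform distribution over $x_1,\dots,x_m$. The exact answer to $\phi$ is
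$$\frac1m\sum_i\frac{\phi(x_i,1)+\phi(x_i,-1)}2+\frac{\langle a,y\rangle}m,\qquad a_i=\frac{\phi(x_i,1)-\phi(x_i,-1)}2 .$$
The first term is known, and $\|a\|\le\sqrt m$. The query algorithm therefore gives an $(m,q,\tau\sqrt m,\epsilon)$ labeler for every $m$. Since $1/\epsilon\le1/\tau^2$, the condition $\tau\sqrt m\ge2000\ell^3/\theta$ holds when $m$ is a large enough constant times $(\tau\theta)^{-2}\log^6(2q/(\tau\theta))$. Part (i) now follows from Theorem 2.2(i).

For part (ii), recall that any learner, even a randomized one, needs at least $(d-1)/(32\epsilon')$ examples to reach error $\epsilon'\le1/8$ with probability $0.99$ on a class that shatters $d$ points [13]. Comparing this with part (i) for $\eta_0=0$, we see that the VC dimension $d$ of $C$ satisfies $d/\epsilon=O(\tau^{-2}\log^6(2q/\tau))$. One more logarithmic factor in $m$ thus meets the condition of Theorem 2.2(ii). □

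*Example 2.2.* The dependence on $\tau$ and $\theta$ cannot be improved beyond logarithmic factors. Let $d$ be a power of two and let $C$ contain all concepts on $d$ points. Put $p(x)=P(x)c(x)$. Using the rows of a Hadamard matrix as $d$ queries, we obtain $\hat p$ with $\|\hat p-p\|\le\tau$. The sign of $\hat p$ has error at most $\|\hat p-p\|_1\le\tau\sqrt d$, so $\tau=\epsilon/\sqrt d$ suffices. For small constant $\epsilon$ and $\delta$, every learner for a class of VC dimension $d$ needs $\Omega(d/\theta^2)$ noisy examples [25]. Here this is $\Omega(1/(\tau\theta)^2)$.

Theorem 2.1 does not conflict with the lower bounds of [16, 26], because our answers need not be accurate for $P$. Among methods whose answers are accurate for $P$, the multiplicative weights mechanism [15] needs about $\sqrt{\log|X|}\,\log q/\tau^3$ noise-free examples and time polynomial in the size of the domain [4]. Huh [18] gives an efficient mechanism for the case in which $P$ is known and can be sampled. Nikolov and Tang [23] replace the factor $\sqrt q$ of [4] by a factorization norm of the query matrix, which is of order $\sqrt q$ in the worst case.

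Several ingredients of our proof are borrowed. Keeping an estimate, and correcting it when a noisy threshold test fails, is the method of [15]. Splitting a Gaussian observation by adding and subtracting noise is familiar in selective inference [20, 24]. Avoiding an expensive evaluation by a cheap bound is the squeeze method of random variate generation [22]. Conversions like Lemma 2.1 appear in average-case reductions [7, 21], and the use of a random position for the test point follows [17]. The new step is to combine the first three so that the data used to screen the queries have, with high probability, no effect on the answers.

## 3. *Polynomial Learnability with Nearly Linear Samples*

A labeler may inspect the points freely, and its accuracy is measured in the Euclidean norm of the query. Both features help in applications. We treat one problem in which the dimension of the domain grows, and one in which the complexity of the target grows.

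### 3.1 Half-Spaces in the Uniform Cost Model

It was asked in [6, Example 3.1.2] whether half-spaces are polynomially learnable, by any hypothesis space, in the uniform cost model. Diakonikolas, Tzamos, and Kane [11] answered this affirmatively, also with noise, using a sample polynomial in $n/\epsilon$. In the logarithmic cost model, noise-tolerant learning goes back to [5]. We show that a sample nearly linear in $n$ suffices.

**THEOREM 3.1.1.** *In the uniform cost model with square roots, half-spaces of $E^n$ can be learned to error $\epsilon$ with probability $1-\delta$*

(i) *from $\tilde O(n/(\epsilon^2\theta^2))$ noisy examples, and*

(ii) *from $\tilde O(n/\epsilon)$ noise-free examples.*

*Learning and evaluation take time polynomial in $n$, $1/\epsilon$, $1/\theta$ and $\log(2/\delta)$. The hypotheses need not be half-spaces.*

Part (ii) is optimal up to logarithmic factors [13]. The labeler below uses the loss function of [9] and the rescaling of [10, 11]. We need the following algorithm for rescaling.

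**PROPOSITION 3.1.2** (Dadush and Ramachandran [8, Theorem 2.4]). *Given $N$ nonzero vectors $x_i$ spanning $\mathbf R^d$, one can find, with polynomially many arithmetic operations and comparisons, either numbers $\lambda_i>0$ such that*
$$\lambda_ix_i^{\mathsf T}\Big(\sum_j\lambda_jx_jx_j^{\mathsf T}\Big)^{-1}x_i\le\frac{2d}N\quad\text{for all }i,$$
*or a nonempty subset $S$ of the vectors with $\operatorname{rank}(S)/|S|<d/N$.*

**LEMMA 3.1.3.** *For all $m$ and all $\alpha\ge1$, half-spaces of $E^n$ have an $(m,m^2,\alpha,8\alpha\sqrt{n/m})$ labeler that runs in time polynomial in $m$ and $n$ in the uniform cost model.*

PROOF. Append a coordinate $1$ to each point. Since there are finitely many points, some $\beta^*\in\mathbf R^{n+1}$ has $y_i\langle\beta^*,x_i\rangle>0$ for all $i$. We label one point at a time. Let $R$ be the set of unlabeled positions, and put
$$\rho=\alpha\sqrt{2(n+1)/|R|}.$$
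We show how to label one position of $R$ with probability of error at most $2\rho$. If $\rho>1/2$, any label will do, so assume $\rho\le1/2$.

Apply Proposition 3.1.2 to the points of $R$, within their span. Whenever it returns a subset, repeat on that subset. The rank and the ratio of rank to size both decrease, so we end with numbers $\lambda_i>0$ on a nonempty subset of $R$. Put $\lambda_i=0$ elsewhere. Let $\Pi$ be the orthogonal projection of $\mathbf R^m$ onto
$$W=\{(\sqrt{\lambda_i}\,\langle\beta,x_i\rangle)_{i\le m}:\beta\in\mathbf R^{n+1}\}.$$
The quantities bounded in the proposition are the nonzero diagonal entries of $\Pi$. Hence every column of $\Pi$ has squared length at most $2(n+1)/|R|$.

Query the columns of $\Pi$. The answers form a vector $p$ with $\|p-\Pi y\|_\infty\le\rho$, so
$$|\langle p,v\rangle-\langle y,v\rangle|\le\rho\|v\|_1\qquad\text{for all }v\in W. \tag{2}$$
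Define $F(v)=\langle p,v\rangle-(1-2\rho)\|v\|_1$. The vector $\beta^*$ gives a unit vector $v^*\in W$ with $\langle y,v^*\rangle=\|v^*\|_1$. By (2), $F(v^*)\ge\rho$.

Starting from $v=0$, and as long as $F(v)\le0$, add to $v$ the vector
$$\Delta=\Pi\big(p-(1-2\rho)\operatorname{sgn}v\big),$$
where the sign is taken coordinatewise. We have $\langle\Delta,v\rangle=F(v)\le0$, $\langle\Delta,v^*\rangle\ge F(v^*)\ge\rho$, and $\|\Delta\|\le3\sqrt m$. After $t$ steps, therefore, $t\rho\le\|v\|\le3\sqrt{mt}$. So the loop ends within $9m/\rho^2\le9m^2$ steps.

At the end $F(v)>0$. Thus $v\ne0$, and (2) gives $\langle y,v\rangle\ge(1-3\rho)\|v\|_1$. Choose $i$ with probability $|v_i|/\|v\|_1$, so that $i\in R$, and put $\hat y_i=\operatorname{sgn}v_i$. This is wrong with probability at most $3\rho/2$. When the choice is made with polynomially many fair coins, the probability is at most $2\rho$.

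Summing $2\rho$ over $|R|=1,\dots,m$ gives at most $4\alpha\sqrt{2(n+1)m}\le8\alpha\sqrt{nm}$ expected errors. □

PROOF OF THEOREM 3.1.1. Apply Theorem 2.2(i) with $\epsilon/2$ in place of $\epsilon$ and with $\alpha=2000\ell^3/\theta$. By Lemma 3.1.3 it is enough that $m\ge256\alpha^2n/\epsilon^2$, and this holds for some $m=\tilde O(n/(\epsilon\theta)^2)$. This proves (i).

In particular, $\tilde O(n)$ noise-free examples give error $1/4$ with probability $3/4$ under every distribution. Boosting by filtering [14] converts any learner that does this from $m_0$ examples into one that reaches error $\epsilon$ with probability $1-\delta$ from $\tilde O(m_0/\epsilon)$ examples. The booster handles the points only by running the given learner and evaluating its hypotheses, so it is polynomial in the uniform cost model. This proves (ii). □

### 3.2 Unions of Concepts

A *polynomial hypothesis finder* for $C$ returns, in polynomial time, a member of $C$ consistent with any given sample of a member of $C$. It is shown in [6, Theorem 3.2.4] that if $C$ has such an algorithm and finite VC dimension, then finite unions of members of $C$ can be learned by greedy covering. With noise, drawing a new sample for each greedy step would cost a further factor of about $k$, the number of sets in the target. One sample is enough. Here we identify a concept with its set of positive points.

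**THEOREM 3.2.1.** *Let $C$ be a fixed class of finite VC dimension $d$ with a polynomial hypothesis finder, and suppose its classes of $t$-fold unions satisfy the measurability conditions above. Given $k$, unions of at most $k$ members of $C$ can be learned to error $\epsilon<1/2$, in polynomial time, from $\tilde O(k/(\epsilon^2\theta^2))$ noisy examples. The hypothesis is a union of $O(k\log(1/\epsilon))$ members of $C$. The constants and the degree of the polynomial depend on $C$.*

PROOF. We construct a labeler with error $\epsilon$. Halving $\epsilon$ then gives the statement. The class $C$ cuts out at most $m^d+1$ subsets of the $m$ positions, and these can be listed in polynomial time [6, Proposition A2.1 and Lemma 3.2.2].

Let $R$ be the set of uncovered positions. For each listed $S$, query the indicator vector of $S\cap R$. This estimates the number of negative points in $S\cap R$ to within $\frac\alpha2\sqrt{|S\cap R|}$. Call $S$ *admissible* if the estimate is at most $\frac\alpha2\sqrt{|S\cap R|}$. Choose an admissible $S$ that maximizes $|S\cap R|$, find a member of $C$ that cuts out $S$, and add it to the hypothesis. Do this $t=\lceil k\ln(2/\epsilon)\rceil$ times.

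Step $j$ covers $f_j\le\alpha\sqrt{|S\cap R|}$ new negative points. The sets $S\cap R$ chosen at different steps are disjoint, so $\sum_jf_j\le\alpha\sqrt{tm}$.

Each of the at most $k$ sets in the target is admissible. Hence, if $p_j$ positive points are uncovered before step $j$, the chosen set has $|S\cap R|\ge p_j/k$, and $p_{j+1}\le(1-1/k)p_j+f_j$. The final number of errors is therefore at most
$$me^{-t/k}+2\alpha\sqrt{tm},$$
which is at most $\epsilon m$ when $m\ge16\alpha^2t/\epsilon^2$.

The labeler makes at most $t(m^d+1)$ queries. Its hypotheses lie in a class of VC dimension $O(dt\log(3t))$ [6, Lemma 3.2.3]. Theorem 2.2(ii) thus applies with $m=\tilde O(k/(\epsilon\theta)^2)$. □

## 4. *Summary and Open Problems*

For distribution-free learning with uniform classification noise, the tolerance of a query algorithm bounds the sample size of an efficient learner, and the number of queries matters only through its logarithm. The proof uses both restrictions. Because the algorithm works under every distribution, we may run it on the sample. Because the noise rate is uniform, a noisy label has only two possible laws, and so can be converted to a Gaussian observation.

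We leave three questions.

(1) Does a similar theorem hold for query algorithms that learn stochastic targets, in which the noise rate depends on the point?

(2) What is the corresponding sample size for query algorithms that are correct only under one known distribution?

(3) Can the error in Theorem 2.3 be reduced to $O(\sqrt{\log(q/\delta)})\,\|a\|$, as for queries fixed in advance? Relatedly, can half-spaces be learned in the uniform cost model from $O(n/\epsilon)$ examples when $\delta$ is fixed?

## *Appendix A*

### A1. *Readings from a Gaussian Vector*

A *store* for an unknown vector $w$ is a pair $(J,b)$, where $J$ is a known positive definite matrix and $b\sim N(Jw,J)$. The next lemma withdraws one reading and leaves an independent store.

**LEMMA A1.1.** *Let $(J,b)$ be a store for $w$, let $v^{\mathsf T}J^{-1}v<1$, and let $\xi$ be an independent standard normal variable. Put*
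$$r=v^{\mathsf T}J^{-1}b+\sqrt{1-v^{\mathsf T}J^{-1}v}\;\xi,\qquad b'=b-rv,\qquad J'=J-vv^{\mathsf T}.$$
*Then $r\sim N(\langle v,w\rangle,1)$, the pair $(J',b')$ is a store for $w$, and $b'$ is independent of $r$.*

PROOF. By the Cauchy–Schwarz inequality, $\langle v,x\rangle^2\le(v^{\mathsf T}J^{-1}v)(x^{\mathsf T}Jx)$, so $J'$ is positive definite. The variables $r$ and $b'$ are jointly normal. We have $\mathbf Er=\langle v,w\rangle$, $\operatorname{Var}r=1$ and $\operatorname{Cov}(b,r)=v$. Hence $\operatorname{Cov}(b',r)=0$, $\mathbf Eb'=J'w$, and $b'$ has covariance $J'$. □

### A2. *Proof of Theorem* 2.3(i)

Put
$$L=\sqrt{2\ell},\qquad K=\lceil\log_4m\rceil+1,\qquad \Gamma=4L\ell+3L,\qquad \Lambda=10(K+\ell)+3 .$$
We have $\ell\ge2$, $K\le2m$, $K+1\le2\ell$ and $\Lambda+1\le30\ell$. We estimate $w=u/\sqrt{\Lambda+1}$ and rescale at the end. We first describe two mechanisms that are given more information about $w$ than a single observation provides.

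*Definition.* The *ideal mechanism* keeps a vector $\hat w$ and an orthogonal decomposition $\mathbf R^m=V_0\oplus\dots\oplus V_K$. Initially $\hat w=0$ and $V_0=\mathbf R^m$. On receiving a query $a$, it first computes the projections $a_0,\dots,a_K$ of $a$ onto these spaces. Then, for each $k<K$ with $a_k\ne0$, it performs a *test at level $k$* in the direction $v=a_k/\|a_k\|$, as follows.

(1) Draw an exponential variable $\omega$ with mean $4L$.

(2) Obtain a *reading* $r=\langle v,w\rangle+\nu$, where $\nu$ is a new standard normal variable.

(3) If $|r-\langle v,\hat w\rangle|+\omega>\Gamma$, the test *fires*. In that case add $(r-\langle v,\hat w\rangle)v$ to $\hat w$, replace $V_k$ by its subspace orthogonal to $v$, and enlarge $V_{k+1}$ by $v$.

After these tests, the mechanism answers $\langle a,\hat w\rangle$. There are at most $qK$ tests in all. We write $v_j,\omega_j,\nu_j$ for the quantities in the $j$th test.

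**LEMMA A2.1.**

(i) *In every run, the sum of $v_jv_j^{\mathsf T}$ over the tests that fire is $\preceq KI$.*

(ii) *If $|\nu_j|\le L$ and $\omega_j\le4L\ell$ for all $j$, then every answer is within $12\ell^2\|a\|$ of $\langle a,w\rangle$.*

PROOF. A direction that fires at level $k$ enters $V_{k+1}\oplus\dots\oplus V_K$. This sum never shrinks and is always orthogonal to $V_k$. So the directions that fire at any one level are orthonormal, which proves (i).

For (ii), let $e=\langle v,w-\hat w\rangle$ just before a test. If the test fires, then $|e|>\Gamma-4L\ell-L=2L$, and afterwards the error in direction $v$ is at most $L$. If it does not fire, then $|e|\le\Gamma+L$.

Let $Q_k$ be the squared length of the projection of $w-\hat w$ onto $V_k$, and let $N_k$ count the tests that have fired at level $k$. For $k\ge1$, $Q_k$ starts at zero. A firing at level $k-1$ raises it by at most $L^2$, a firing at level $k$ lowers it by more than $4L^2$, and nothing else changes it. Since $Q_k\ge0$, we have $N_k\le N_{k-1}/4$. Also $N_0\le m$. Hence $N_{K-1}\le1$ and $Q_K\le L^2$ at all times.

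The vectors $a_0,\dots,a_K$ are orthogonal, so a correction along one does not affect the error along another. When the answer is given, we therefore have $|\langle a_k,w-\hat w\rangle|\le(\Gamma+L)\|a_k\|$ for every $k\le K$. The total error is at most
$$(\Gamma+L)\sqrt{K+1}\,\|a\|\le6L\ell\sqrt{2\ell}\,\|a\|=12\ell^2\|a\|.\qquad\square$$

*Definition.* The *lazy mechanism* also holds a *guide* $g\sim N(w,I)$, drawn once and independently of everything else. After step (1) of a test, it *opens* the test if
$$|\langle v,g-\hat w\rangle|+\omega>\Gamma-2L .$$
An opened test continues with steps (2) and (3). An unopened test takes no reading and does not fire. The proof of Lemma A2.1(i) applies to this mechanism unchanged.

Run the two mechanisms with the same $\omega_j$, the same $\nu_j$, and the same coins for the analyst. Let $\mathcal A$ be the event that, for every test of the *ideal* run,
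$$|\nu_j|\le L,\qquad\omega_j\le4L\ell,\qquad|\langle v_j,g-w\rangle|\le L .$$

**LEMMA A2.2.** *$\Pr[\mathcal A]\ge1-3qKe^{-\ell}$. On $\mathcal A$, the two mechanisms test the same directions, fire at the same tests, and give the same answers.*

PROOF. The ideal run does not use $g$. Given that run, each $\langle v_j,g-w\rangle$ is therefore standard normal. So each of the at most $3qK$ conditions fails with probability at most $e^{-\ell}$.

On $\mathcal A$, the reading in each ideal test is within $2L$ of $\langle v_j,g\rangle$. Suppose the two runs agree before test $j$. If the ideal test fires, then the lazy test is opened and also fires, with the same reading. If the ideal test does not fire, neither does the lazy one. The claim follows by induction. □

**LEMMA A2.3.** *There is an event $\mathcal B$ of probability at least $1-me^{-\ell}$ such that, on $\mathcal A\cap\mathcal B$, the lazy run satisfies*
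$$\sum_{j\text{ opened}}v_jv_j^{\mathsf T}\preceq10(K+\ell)I .$$

PROOF. Consider the lazy run. Condition on $g$, the coins of the analyst, and everything before test $j$. This determines $v_j$ and $\hat w$. Call the test *regular* if $|\langle v_j,g-w\rangle|\le L$.

The test is opened when $\omega_j>s$, where $s=\Gamma-2L-|\langle v_j,g-\hat w\rangle|$. A regular test fires if $|\nu_j|\le L$ and $\omega_j>s+4L$. Since $\omega_j$ is exponential with mean $4L$,
$$\Pr[\omega_j>s+4L\mid\omega_j>s]\ge1/e$$
for every real $s$. Thus a regular test, given that it is opened, fires with probability at least $1/(2e)>1/6$.

Put
$$\chi_j=\tfrac1{10}\mathbf 1[\text{test }j\text{ is regular and opened}]-\mathbf 1[\text{test }j\text{ fires}],$$
and put $\chi_j=0$ once the run has ended. The conditional expectation of $e^{\chi_j}$ is at most $1$, because
$$e^{1/10}\big(1-\tfrac16(1-e^{-1})\big)<1 .$$

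We now use the trace method of [1]. Let $M_j=\sum_{i\le j}\chi_iv_iv_i^{\mathsf T}$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$, gives
$$\operatorname{tr}e^{M_j}\le\operatorname{tr}e^{M_{j-1}}+(e^{\chi_j}-1)\,v_j^{\mathsf T}e^{M_{j-1}}v_j .$$
Hence $\mathbf E\operatorname{tr}e^{M_{qK}}\le m$. By Markov's inequality, the event $\mathcal B=\{M_{qK}\preceq\ell I\}$ has probability at least $1-me^{-\ell}$.

On $\mathcal A$ all tests are regular, by Lemma A2.2. The result now follows from Lemma A2.1(i). □

We can now construct the mechanism of the theorem. Given $z\sim N(u,I)$, draw $\xi\sim N(0,I)$ and put
$$g=\frac{z+\sqrt\Lambda\,\xi}{\sqrt{\Lambda+1}},\qquad b=\sqrt{\Lambda+1}\,z-g .$$
A computation of means and covariances shows that $g$ and $b$ are independent, that $g\sim N(w,I)$, and that $(\Lambda I,b)$ is a store for $w$.

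Run the lazy mechanism with guide $g$. Whenever a test is opened, withdraw its reading from the current store $(J,b)$ by Lemma A1.1. If an opened test has $v^{\mathsf T}J^{-1}v>1/2$, stop instead, and answer $0$ from then on. Multiply all answers by $\sqrt{\Lambda+1}$.

Let the *history* consist of $g$, the coins of the analyst, and the exponential variables and readings drawn so far. The history determines $J$, the direction of the current test, and whether that test is opened. By induction with Lemma A1.1, the conditional law of $b$ given the history is always $N(Jw,J)$, and that of the next reading is $N(\langle v,w\rangle,1)$. The run therefore has the same law as a lazy run stopped by the same rule.

On $\mathcal A\cap\mathcal B$, Lemma A2.3 and the choice of $\Lambda$ give $J\succeq3I$ throughout, so the rule never stops the run. By Lemmas A2.1 and A2.2, every answer is then within
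$$12\ell^2\sqrt{30\ell}\,\|a\|\le66\,\ell^{5/2}\|a\|$$
of $\langle a,u\rangle$. The probability of failure is at most $(3qK+m)e^{-\ell}\le\delta$. □

### A3. *Finite Precision*

PROOF OF THEOREM 2.3(ii). We first add a wrapper to the exact mechanism. The zero query is answered by $0$. Any other query is scaled so that $\|a\|_\infty=1$. We add to it a vector $\zeta$ drawn uniformly from $[-1/(100m),1/(100m)]^m$ and pass the sum to the mechanism. We add to the answer a uniform number in $[0,1]$, round down to an integer, and undo the scaling.

The wrapper can be regarded as part of the analyst, so part (i) applies. Since $\|u\|_\infty\le1$, the error is at most
$$(1.01\cdot66\,\ell^{5/2}+1.01)\|a\|\le70\,\ell^{5/2}\|a\|.$$

Represent each $V_k$ by its projection matrix and its dimension. The exact run then consists of polynomially many arithmetic operations, square roots, comparisons and roundings. For a suitable $M$, polynomial in $m$, $q$ and $1/\delta$, the following hold except with probability $\delta$.

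(1) All normal and exponential variables drawn, and all coordinates of $z$, are at most $M$ in absolute value.

(2) Whenever $V_k\ne0$, the projection $a_k$ has length at least $1/M$. Indeed, $V_k$ is fixed before $\zeta$ is drawn, and the inner product of $\zeta$ with any unit vector has density at most $50m^{3/2}$.

(3) No decision to open, to fire, or to round is within $1/M$ of a tie. Each compares a new variable of bounded density with a quantity independent of it. For firing, this quantity is computed from the reading that would be taken if the test were opened.

On the successful event of Section A2 we also have $3I\preceq J\preceq\Lambda I$. Thus $v^{\mathsf T}J^{-1}v\le1/3$, and the stopping rule is far from a tie.

On these events, all intermediate values are bounded by a polynomial in $M$. All divisors, and all arguments of square roots, are bounded below by the inverse of such a polynomial. Each operation therefore magnifies a small error by at most a polynomial in $M$.

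It follows that, if all inputs and random variables are approximated to polynomially many bits, the computation makes the same decisions and returns the same integers as the exact run. The analyst consequently asks the same queries. The approximate random variables can be generated with fair coins. In the uniform cost model, the bits of a scaled query are obtained by doubling and comparison. The total probability of failure is at most $2\delta$. □

## REFERENCES

1. AHLSWEDE, R., AND WINTER, A. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory 48* (2002), 569–579.
2. ANGLUIN, D., AND LAIRD, P. Learning from noisy examples. *Mach. Learning 2* (1988), 343–370.
3. ASLAM, J. A., AND DECATUR, S. E. Specification and simulation of statistical query algorithms for efficiency and noise tolerance. *J. Comput. Syst. Sci. 56* (1998), 191–208.
4. BASSILY, R., NISSIM, K., SMITH, A., STEINKE, T., STEMMER, U., AND ULLMAN, J. Algorithmic stability for adaptive data analysis. In *Proc. STOC*, 2016.
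5. BLUM, A., FRIEZE, A., KANNAN, R., AND VEMPALA, S. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica 22* (1998), 35–52.
6. BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D., AND WARMUTH, M. K. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM 36* (1989), 929–965.
7. BRENNAN, M., BRESLER, G., AND HULEIHEL, W. Reducibility and computational lower bounds for problems with planted sparse structure. In *Proc. COLT*, 2018.
8. DADUSH, D., AND RAMACHANDRAN, A. Strongly polynomial frame scaling to high precision. In *Proc. SODA*, 2024. arXiv:2402.04799.
9. DIAKONIKOLAS, I., GOULEAKIS, T., AND TZAMOS, C. Distribution-independent PAC learning of halfspaces with Massart noise. In *Proc. NeurIPS*, 2019.
10. DIAKONIKOLAS, I., KANE, D. M., AND TZAMOS, C. Forster decomposition and learning halfspaces with noise. In *Proc. NeurIPS*, 2021.
11. DIAKONIKOLAS, I., TZAMOS, C., AND KANE, D. M. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *Proc. STOC*, 2023.
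12. DWORK, C., FELDMAN, V., HARDT, M., PITASSI, T., REINGOLD, O., AND ROTH, A. Preserving statistical validity in adaptive data analysis. In *Proc. STOC*, 2015.
13. EHRENFEUCHT, A., HAUSSLER, D., KEARNS, M., AND VALIANT, L. A general lower bound on the number of examples needed for learning. *Inf. Comput. 82* (1989), 247–261.
14. FREUND, Y. Boosting a weak learning algorithm by majority. *Inf. Comput. 121* (1995), 256–285.
15. HARDT, M., AND ROTHBLUM, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. In *Proc. FOCS*, 2010.
16. HARDT, M., AND ULLMAN, J. Preventing false discovery in interactive data analysis is hard. In *Proc. FOCS*, 2014.
17. HAUSSLER, D., LITTLESTONE, N., AND WARMUTH, M. K. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput. 115* (1994), 248–292.
18. HUH, J. S. Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732, 2026.
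19. KEARNS, M. Efficient noise-tolerant learning from statistical queries. *J. ACM 45* (1998), 983–1006.
20. LEINER, J., DUAN, B., WASSERMAN, L., AND RAMDAS, A. Data fission: Splitting a single data point. *J. Amer. Statist. Assoc. 120* (2025).
21. MA, Z., AND WU, Y. Computational barriers in minimax submatrix detection. *Ann. Statist. 43* (2015), 1089–1116.
22. MARSAGLIA, G. The squeeze method for generating gamma variates. *Comput. Math. Appl. 3* (1977), 321–325.
23. NIKOLOV, A., AND TANG, H. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.
24. RASINES, D. G., AND YOUNG, G. A. Splitting strategies for post-selection inference. *Biometrika 110* (2023), 597–614.
25. SIMON, H. U. General bounds on the number of examples needed for learning probabilistic concepts. *J. Comput. Syst. Sci. 52* (1996), 239–254.
26. STEINKE, T., AND ULLMAN, J. Interactive fingerprinting codes and the hardness of preventing false discovery. In *Proc. COLT*, 2015.
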